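# The Optimal Ratio 7/8 for Max3Sat from Inexact Semidefinite Solutions in $\tilde O(m^{5/4})$ Randomized Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Karloff–Zwick algorithm approximates Max3Sat within the optimal ratio 7/8 by solving a semidefinite relaxation to high accuracy. Existing guarantees for inexact solutions only approach this ratio. We show that the ratio can be attained exactly without an accurate solution. Our main result is a randomized algorithm for formulas with $m$ clauses of at most three literals and nonnegative weights. With high probability it satisfies at least 7/8 of the optimal weight, using $\tilde O(m^{5/4})$ real arithmetic operations and $\tilde O(m)$ storage. Nearly linear time suffices if every variable occurs in polylogarithmically many clauses, or if $m\ge n^{5/2}$, where $n$ is the number of variables. The algorithm uses a new smooth relaxation, whose linear subproblems need only constant relative accuracy. We also show that the original relaxation keeps the ratio 7/8 when eigenvalues as low as $-1/200$ are allowed.

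*Key words:* semidefinite programming, approximation algorithms, Max3Sat, first-order methods

## 1. Introduction

Building on the work of Goemans and Williamson [1], Karloff and Zwick [2] gave a semidefinite programming (SDP) algorithm for Max3Sat, in which clauses have one, two or three literals. Zwick [3] completed the proof that its ratio is 7/8. No larger constant is possible unless P = NP [4]. Under the Unique Games Conjecture, 7/8 is itself out of reach when longer clauses are allowed [5]. A random assignment achieves 7/8 if every clause has three distinct variables, but this can fail as soon as a single shorter clause is present.

To our knowledge, every earlier algorithm that reaches 7/8 on all formulas solves the relaxation to high accuracy. Interior point methods, including recent ones [6, 7], work with dense matrices of order at least $n$. Their cost is therefore at least quadratic in $m$ already when $m=O(n)$. First-order methods are cheaper [8, 9, 10, 11], and that of Steurer [11] gives the ratio $7/8-\epsilon$ in nearly linear time for each fixed $\epsilon$.

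Lee and Mitchell [12] asked how much of a performance guarantee survives when the SDP is solved inexactly. For Max3Sat they obtained the ratio $\frac78\cdot\frac{1+\theta}{2}$, where $\theta=1/(1-\lambda_{\min})$ and $\lambda_{\min}$ is the most negative eigenvalue of the solution. Like the first-order guarantees, this reaches 7/8 only in the limit.

In this paper, we obtain the ratio 7/8 itself from inexact solutions. Let $d$ be the least positive integer such that at most $d$ variables occur in more than $d$ clauses. Then $d\le n$, $d\le\lceil\sqrt{3m}\rceil$, and $d$ is at most the largest number of occurrences of a variable. For nonnegative weights, our randomized algorithm attains the ratio 7/8 with high probability in time

$$\tilde O(m\sqrt d)\ \le\ \tilde O(m^{5/4}).$$

Here $\tilde O$ hides polylogarithmic factors. We count operations on real numbers, including square roots, exponentials and Gaussian samples.

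We start from the repair used in [12], which mixes a solution with the identity matrix and is also known as outward rotation [13]. In §2 we observe that a small constant amount of mixing costs nothing for Max3Sat. In §3 we construct a smooth relaxation with the same ratio and apply the Frank–Wolfe method [14, 15] to it. A constant relative error in the linear subproblems has the same effect as mixing with the identity, so it also costs nothing.

This handles every formula that is not very close to a satisfiable system of parity equations. For the remaining formulas, §4 shows how to beat the random assignment on the long clauses by enough to pay for all the short ones. That section builds on algorithms for linear equations by Håstad and Venkatesh [16], Khot and Naor [17], and Barak et al. [18]. The additional difficulty is that clauses have quadratic terms, which can outweigh the gain. The two cases are combined in §5.

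The linear subproblems are MaxCut relaxations with weights of both signs. The nearly linear bound in [10] has additive error, and the relative error bound in [19] is not nearly linear, so we prove what we need in §6. The proof combines a potential of the kind used in [20], exponential multiplier steps [21], and randomized coordinate descent [22].

## 2. The Max3Sat Problem

An assignment is a vector in $\{\pm1\}^n$, with $+1$ meaning true. A clause is *long* if it has three literals and *short* otherwise. We assume that the variables within a clause are distinct, that equal clauses have been merged, and that $n\le 3m$. The weights $w_C\ge0$ sum to one, and the short clauses have total weight $w_{\rm sh}$. The optimal value is $Z^*$.

Let $\mathcal E$ be the set of positive semidefinite matrices with unit diagonal, indexed by $0,\dots,n$. *Hyperplane rounding* of $X\in\mathcal E$ draws $g\sim N(0,X)$ and gives variable $i$ the value $\operatorname{sign}(g_0g_i)$.

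Suppose the literals of $C$ have variables $i_1,i_2,\dots$ and signs $\pi_1,\pi_2,\dots$. Put $i_0=0$, $\pi_0=-1$ and $\rho_{ab}=\pi_a\pi_bX_{i_ai_b}$. For clauses of length one and two, respectively, define

$$\ell_C(X)=\tfrac12(1-\rho_{01}),\qquad \ell_C(X)=\tfrac14(3-\rho_{01}-\rho_{02}-\rho_{12}).$$

For a long clause, regard $\rho$ as a vector in $\mathbb R^6$ and define

$$s_C(X)=(\rho_{01}+\rho_{23},\ \rho_{02}+\rho_{13},\ \rho_{03}+\rho_{12}),$$

$$\nu(s)=\tfrac14\max\{0,\ s_1+s_2,\ s_1+s_3,\ s_2+s_3\}.$$

The relaxation of [2] maximizes $Z(X)=\sum w_Cz_C$ over $\mathcal E$, where $z_C=\min\{1,\ell_C(X)\}$ for short clauses and $z_C=1-\nu(s_C(X))$ for long ones. We use its rounding analysis as a black box.

**Lemma 1.** [1, 2, 3] *Hyperplane rounding of $X\in\mathcal E$ satisfies a short clause with probability at least $0.878\,\ell_C(X)$, and a long clause with probability at least $\frac78(1-\nu(s_C(X)))$.* □

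The function $\nu$ is positively homogeneous and $s_C(I)=0$. Hence mixing with the identity never lowers the bound for a long clause, and the short clauses have slack. This removes the loss in [12, Theorem 7] over a fixed range of eigenvalues.

**Theorem 2.** *Let $X$ be symmetric with unit diagonal and $\lambda_{\min}(X)\ge-1/200$, and let $\theta=200/201$. Hyperplane rounding of $\theta X+(1-\theta)I$ has expected value at least*

$$\tfrac78Z(X)+\tfrac1{1250}\,(1-Z(X)+w_{\rm sh}).$$

*This is at least $\frac78Z^*$ whenever $Z^*-Z(X)\le(1-Z(X)+w_{\rm sh})/1100$.*

PROOF. The mixed matrix lies in $\mathcal E$. By Lemma 1, a long clause is satisfied with probability at least $\frac78z_C+\frac78(1-\theta)(1-z_C)$. A short clause is satisfied with probability at least

$$0.878\left(\theta z_C+\tfrac{1-\theta}2\right)\ \ge\ \tfrac78z_C+\tfrac1{1250}(2-z_C).$$

The inequality holds for all $z_C\le1$, because it holds at $z_C=1$ and the right side has the larger slope. Summing over the clauses proves the theorem. □

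The tolerance on the gap cannot be replaced by a constant for this rounding.

**Example 1.** *Take satisfiable long clauses of total weight $1-t$, and one unit clause of weight $t$ on a new variable. Then $Z^*=1$ and $Z(I)=1-t/2$, but rounding $I$ gives expected value $\frac78-\frac38t$.*

From now on, fix an optimal assignment $x$, put $x_0=1$, and assume that $n$ exceeds a suitable constant. Smaller instances can be solved by enumeration. Call a long clause *odd* or *even* according to the number of its literals that $x$ makes true. An odd clause has $s_C(xx^T)=0$, and an even clause has $\|s_C(xx^T)\|=2\sqrt3$. The two cases of the algorithm are separated by

$$\sigma:=w_{\rm sh}+\text{total weight of the even clauses}.$$

The algorithm does not need to know $x$ or $\sigma$.

## 3. A Smooth Relaxation

### 3.1. Construction

The function $1-\nu(s)$ has a corner at $s=0$. This is exactly where Lemma 1 is tight, so any smoothing that lowers the value there loses the ratio. We instead follow the rounding probability itself near that point.

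**Lemma 3.** *There are constants $\lambda,\alpha\in(0,10^{-3})$ and a concave function $\varphi:\mathbb R^3\to\mathbb R$, with bounded and Lipschitz gradient, for which the following holds. Let* mixed rounding *of $X\in\mathcal E$ mean hyperplane rounding of $X$ with probability $399/400$, and of $\lambda X+(1-\lambda)I$ otherwise.*

1. *Mixed rounding satisfies a short clause with probability at least $\frac78\ell_C(X)+\frac1{1600}$.*
2. *It satisfies a long clause with probability at least $\varphi(s_C(X))$.*
3. *We have $\varphi(0)=\frac78$, and $\varphi(s)\ge\frac78(1-\nu(s))+\frac34\alpha$ when $\|s\|=2\sqrt3$.*

PROOF. Part 1 holds because $\frac{399}{400}\cdot0.878>\frac78$ and the second rounding makes any literal true with probability at least $1/4$.

Write $\Sigma s=s_1+s_2+s_3$ and $\nu=\nu(s)$. For $\{i,j,k\}=\{1,2,3\}$, let $e_i=4\nu-s_j-s_k\ge0$. Then $e_1+e_2+e_3=12\nu-2\Sigma s$ and $s_i=2\nu+(e_i-e_j-e_k)/2$. Thus $|s_i|\le8\nu-\Sigma s$, and so $\|s\|\le2(8\nu-\Sigma s)$. For every $\kappa\in[0.07,0.08]$ it follows that

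$$\tfrac78-\kappa\Sigma s\ \ge\ \tfrac78(1-\nu)+0.035\|s\|.\tag{1}$$

Let $P(\rho)$ be the probability that hyperplane rounding satisfies a long clause. The clause fails when the signs $\chi_0,\dots,\chi_3$ of four Gaussians with correlations $\rho$ all agree. The indicator of this event is

$$\tfrac18\Big(1+\sum_{a<b}\chi_a\chi_b+\chi_0\chi_1\chi_2\chi_3\Big).$$

We have $\mathbb E\chi_a\chi_b=\frac2\pi\arcsin\rho_{ab}$. The expectation of the last product is analytic near $\rho=0$, and it changes sign when one Gaussian is negated. Its only Taylor monomials of degree at most two are therefore $\rho_{01}\rho_{23}$, $\rho_{02}\rho_{13}$ and $\rho_{03}\rho_{12}$. The case of two independent pairs shows that each has coefficient $4/\pi^2$. Hence

$$P(\rho)=\frac78-\frac{\Sigma s}{4\pi}+\frac{\|\rho\|^2-\|s\|^2}{4\pi^2}+O(\|\rho\|^3).$$

Since $\|s\|\le2\|\rho\|$, we can use (1) to fix $r\in(0,10^{-3}]$ such that $\|\rho\|\le r$ implies

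$$P(\rho)\ \ge\ \frac78-\frac{\Sigma s}{4\pi}-\|s\|^2+\frac{\|\rho\|^2}{80}\ \ge\ \frac78(1-\nu)+\frac{\|\rho\|^2}{80}.\tag{2}$$

Put $\lambda=r/3$, $\kappa=(399+\lambda)/(1600\pi)$ and $\alpha=\lambda^2r^2/64000$. As $\|\rho\|\le\sqrt6$, inequality (2) always applies to $\lambda\rho$. Together with Lemma 1, it bounds the success probability $\bar P$ of mixed rounding:

$$\bar P\ge\tfrac78-\kappa\Sigma s-\|s\|^2\ \text{ if }\|\rho\|\le r,\qquad \bar P\ge\tfrac78(1-\nu)+2\alpha\ \text{ if }\|\rho\|\ge r.\tag{3}$$

We join these two bounds with a smoothed minimum. Define $a\sqcap b=\min\{a,b\}$ if $|a-b|\ge\alpha$, and otherwise

$$a\sqcap b=\frac{a+b}2-\frac{(a-b)^2+\alpha^2}{4\alpha}.$$

This function is concave, is nondecreasing in each argument, and has bounded and Lipschitz gradient. It lies between $\min\{a,b\}-\alpha/4$ and $\min\{a,b\}$.

Let $H(s)=\|s\|^2$ for $\|s\|\le2r$, and $H(s)=4r\|s\|-4r^2$ otherwise. Put $\psi_1=\frac78-\kappa\Sigma s-H(s)$. The function $\frac78(1-\nu)+2\alpha$ is a minimum of four affine functions. Let $\psi_2$ be obtained from it by replacing the three pairwise minima with $\sqcap$, so that $\psi_2\ge\frac78(1-\nu)+\alpha$.

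Take $\varphi=\psi_1\sqcap\psi_2$. It is concave with bounded and Lipschitz gradient, and (3) gives part 2. Since $\psi_2(0)\ge\psi_1(0)+\alpha$, we have $\varphi(0)=\frac78$. When $\|s\|=2\sqrt3$, inequality (1) shows that $\psi_1\ge\frac78(1-\nu)+\alpha$ as well, which gives part 3. □

Our relaxation maximizes over $\mathcal E$ the concave function

$$F(X)=\sum_{C\text{ long}}w_C\,\varphi(s_C(X))+\sum_{C\text{ short}}w_C\left(\tfrac78\ell_C(X)+\tfrac1{1600}\right).$$

Mixed rounding of $X$ has expected value at least $F(X)$.

Let $X^\theta=\theta xx^T+(1-\theta)I$. For every $\theta$, an odd clause contributes exactly $\frac78w_C$ to $F(X^\theta)$. Every other clause has a constant surplus at $\theta=1$. By continuity, there are absolute constants $\theta<1$ and $c_0\in(0,1)$ such that

$$F(X^\theta)\ \ge\ \tfrac78Z^*+c_0\sigma.\tag{4}$$

We keep this value of $\theta$ for the rest of the paper.

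### 3.2. Solving the relaxation inexactly

For a symmetric matrix $Q$, let $\omega(Q)=\max\{Q\bullet X:X\succeq0,\ X_{ii}\le1\}$, where $\bullet$ is the Frobenius product. The following lemma is proved in §6.

**Lemma 4.** *Fix $\theta\in(0,1)$. Let $Q$ be symmetric, of sufficiently large order $N$, with zero diagonal. In time $\tilde O(N+\operatorname{nnz}(Q))$ one can compute a matrix $V$ with polylogarithmically many columns such that, with probability at least $1-N^{-10}$, every row of $V$ has norm at most one and $Q\bullet VV^T\ge\theta\,\omega(Q)$.*

We will also need many rounding trials from few Gaussian vectors.

**Lemma 5.** *Let a set $\mathcal A$ have standard Gaussian measure at least $p$, where $0<p\le1/3$. Let $a^1,\dots,a^J\in\mathbb R^K$ be unit vectors with $J\ge1/p$ and $|a^i\cdot a^j|\le1/\ln(1/p)$ for $i\ne j$. If $g_1,\dots,g_K$ are independent standard Gaussian vectors, then with probability at least $1/9$ some vector $\sum_ta^j_tg_t$ lies in $\mathcal A$.*

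PROOF. We may assume that the measure equals $p$. By Gaussian hypercontractivity [23], two standard Gaussian vectors with correlation $\rho$ both lie in $\mathcal A$ with probability at most $p^{2/(1+|\rho|)}$. Here this is at most $e^2p^2$. The second moment method gives probability at least $(Jp)^2/(Jp+e^2J^2p^2)>1/9$. □

**Proposition 1.** *Given $\epsilon\in[1/n,1]$, one can compute an assignment in time $\tilde O(m/\epsilon)$ and storage $\tilde O(m)$ with the following property. If $\sigma\ge\epsilon$, then its value is at least $\frac78Z^*+c_0\epsilon/4$ with probability at least $1-n^{-2}$.*

PROOF. Start with $X_0=I$. The gradient $Q_t=\nabla F(X_t)$ has zero diagonal and $O(m)$ nonzero entries. Apply Lemma 4 to it, and increase the diagonal of $VV^T$ to obtain $\hat X_t\in\mathcal E$. Set

$$X_{t+1}=(1-\gamma_t)X_t+\gamma_t\hat X_t,\qquad\gamma_t=2/(t+2).$$

Because $Q_t\bullet I=0$, we have

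$$Q_t\bullet\hat X_t\ \ge\ \theta\,Q_t\bullet xx^T\ =\ Q_t\bullet X^\theta.$$

Smoothness and concavity now give, for an absolute constant $c_1$,

$$F(X_{t+1})\ \ge\ F(X_t)+\gamma_t\big(F(X^\theta)-F(X_t)\big)-c_1\gamma_t^2.$$

By induction, $F(X^\theta)-F(X_t)\le4c_1/(t+2)$ for $t\ge1$. If $\sigma\ge\epsilon$, then (4) gives $F(X_T)\ge\frac78Z^*+c_0\epsilon/2$ after $T=O(1/\epsilon)$ steps.

We store only the $O(m)$ entries of $X_t$ on which $F$ depends, together with $O(\log^4n)$ independent samples from $N(0,X_t)$. A sample $g$ is updated to $\sqrt{1-\gamma_t}\,g+\sqrt{\gamma_t}\,g'$, with a fresh $g'\sim N(0,\hat X_t)$. Each step therefore costs $\tilde O(m)$.

Values are at most one, so mixed rounding of $X_T$ reaches $\frac78Z^*+c_0\epsilon/4$ with probability at least $p=c_0\epsilon/4$. Mixed rounding is a function of one sample from $N(0,X_T)$ and $n+2$ further independent Gaussians, so Lemma 5 applies to it. Normalized random sign vectors with $K=O(\log^3n)$ coordinates satisfy the hypothesis of that lemma with probability at least $1-n^{-10}$. Each of the $\lceil1/p\rceil$ trials costs $\tilde O(m)$. We repeat with $O(\log n)$ independent groups of samples and keep the best assignment. □

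## 4. Formulas Close to Systems of Parity Equations

When $\sigma$ is small, $x$ makes an odd number of literals true in almost every clause. A long clause whose literals have values $l_1,l_2,l_3\in\{\pm1\}$ has indicator

$$\tfrac78+\tfrac18\,(l_1+l_2+l_3-l_1l_2-l_1l_3-l_2l_3+l_1l_2l_3).$$

The weight of the long clauses satisfied by $z$ is thus $\frac78(1-w_{\rm sh})+f(z)$. Here $f=f_1+f_2+f_3$, and $f_j$ is multilinear and homogeneous of degree $j$. Put $q=f_1+f_2$.

We have $f\le1/8$ on the cube $[-1,1]^n$. Any point of the cube can be moved to an assignment without decreasing $f$, one coordinate at a time, in time $O(m)$.

Let $\delta_i$ be the weight of the long clauses containing variable $i$, and let $\beta_i$ be the weight of the even ones among them. We ignore variables with $\delta_i=0$. Checking one clause at a time gives

$$q(x)\ge-\sigma,\qquad x_i\,\partial_if_3(x)=\frac{\delta_i-2\beta_i}8,\qquad\sum_i\beta_i\le3\sigma,\qquad8|f_2(b)|\le\sum_i\delta_ib_i^2.\tag{5}$$

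### 4.1. Using a vector correlated with the optimum

**Lemma 6.** *Given $u,b\in[-1,1]^n$, one can find in time $O(m)$ a point $z\in[-1,1]^n$ with*

$$60f(z)\ \ge\ 8q(u)+2\,b\cdot\nabla f_3(u)+8f_2(b).$$

PROOF. Expanding each term shows that the right side equals

$$27f\!\left(\tfrac u3\right)+f(-u)+8f\!\left(\tfrac{b+u}2\right)+8f\!\left(\tfrac{b-u}2\right)+16f\!\left(-\tfrac b2\right).$$

The coefficients sum to 60, so the best of these five points will do. □

**Lemma 7.** *There is a polylogarithmic $k\ge1$ with the following property. Given $b\in[-1,1]^n$, one can find in time $\tilde O(m)$, with probability at least $1-n^{-10}$, a point $z\in[-1,1]^n$ with*

$$60f(z)\ \ge\ \tfrac1k\max\{0,\ 2\,b\cdot\nabla f_3(x)-8\sigma\}+8f_2(b).$$

PROOF. Write $8q(u)+2b\cdot\nabla f_3(u)$ as $v^TQv$, where $v=(1,u)$ and $Q$ has zero diagonal. By (5), $\omega(Q)$ is at least the maximum in the statement. The best column $v$ of the matrix from Lemma 4 has entries in $[-1,1]$ and satisfies $v^TQv\ge\omega(Q)/k$. The form is affine in $v_0$, so we may move $v_0$ to $\pm1$, and then negate $v$ if necessary. Now apply Lemma 6. □

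Lemma 7 remains true if $k$ is increased. By hypercontractivity [23], a homogeneous multilinear quadratic in independent random signs, with variance at most one, exceeds $t$ in absolute value with probability $O(e^{-\Omega(t)})$. We take $k$ large enough that this probability is at most $n^{-30}$ at $t=k$.

### 4.2. Paying for the short clauses

**Proposition 2.** *Let $\Lambda=\lceil\log_23d\rceil$ and $\epsilon=1/(10^6\Lambda k^2\sqrt d)$. One can compute an assignment in time $\tilde O(m/\epsilon)$ and storage $\tilde O(m)$ with the following property. If $\sigma\le\epsilon$, then its value is at least $\frac78+\epsilon$ with probability at least $1-n^{-2}$.*

PROOF. It suffices to find $z$ in the cube with $60f(z)\ge120\epsilon$. We give a procedure for each of three cases, and the algorithm runs all three.

The first two cases use the following fact. If a random variable is at most $8$ and has mean at least $240\epsilon$, then it is at least $120\epsilon$ with probability at least $15\epsilon$. So $O(\epsilon^{-1}\log n)$ trials suffice. The right sides in Lemmas 6 and 7 are at most $8$, because $f\le1/8$.

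Call a variable *frequent* if it occurs in more than $d$ clauses. There are at most $d$ such variables. Also $\sum_i\delta_i=3(1-w_{\rm sh})\ge2$.

*Case 1: the frequent variables have $\sum\delta_i\ge1$.* By (5) and the Cauchy–Schwarz inequality,

$$\|\nabla f_3(x)\|\ \ge\ \frac{1-6\sigma}{8\sqrt d}\ \ge\ \frac1{9\sqrt d}.$$

Choose $b\in\{\pm1\}^n$ uniformly. Then $\mathbb Ef_2(b)=0$, and Khintchine's inequality gives $\mathbb E|b\cdot\nabla f_3(x)|\ge\|\nabla f_3(x)\|/\sqrt3$. The right side in Lemma 7 has mean at least $(1/(16\sqrt d)-8\epsilon)/k\ge240\epsilon$, as required.

*Preparation for the other cases.* Suppose now that the infrequent variables have $\sum\delta_i\ge1$. Write $f_3(u)=\sum_ea_eu^e$, where $e$ ranges over triples and $u^e=\prod_{i\in e}u_i$. By (5),

$$\delta_i/8-\beta_i/4\ \le\ \sum_{e\ni i}|a_e|\ \le\ \delta_i/8.$$

For an infrequent $i$, the triples with $|a_e|\le\delta_i/(20d)$ contribute at most $\delta_i/20$ to this sum. Hence the pairs $(i,e)$ with $i\in e$ and $|a_e|>\delta_i/(20d)$ have $\sum|a_e|\ge\frac3{40}-\frac34\sigma\ge\frac1{20}$.

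Divide these pairs into $\Lambda$ classes of the form $\tau<|a_e|/\delta_i\le2\tau$, with $\tau\ge1/(20d)$. Choose the class with the largest $\sum|a_e|$, and let $\mathcal T_i$ be the set of triples paired with $i$ in it. Then $|\mathcal T_i|\le1/(8\tau)$. For uniform $u\in\{\pm1\}^n$, define

$$\xi_i=\sqrt\tau\sum_{e\in\mathcal T_i}\operatorname{sign}(a_e)\,u^{e\setminus i},\qquad K_{jl}=\mathbb E\,\xi_j\xi_l.$$

Distinct monomials are orthonormal. Therefore $|K_{jl}|\le1/8$, and

$$\Gamma:=\mathbb E\,\xi\cdot\nabla f_3(u)=\sqrt\tau\sum_i\sum_{e\in\mathcal T_i}|a_e|\ \ge\ \frac1{90\Lambda\sqrt d}.$$

We always have $\|\xi\|_\infty\le\sqrt n$, and $\|\xi\|_\infty\le k$ except with probability $n^{-29}$. Discarding the exceptional samples changes the means below by less than $n^{-20}$. Put

$$M=\sum_{C\text{ long}}w_C\sum_{\{j,l\}\subset C}|K_{jl}|.$$

*Case 2: $M\le\Gamma$.* Apply Lemma 6 to $u$ and $b=\xi/k$. We have $\mathbb Eq(u)=0$ and $8\,\mathbb Ef_2(\xi)\ge-M$. The right side has mean at least $2\Gamma/k-M/k^2-n^{-20}\ge240\epsilon$, as required.

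*Case 3: $M>\Gamma$.* Here the quadratic terms may cancel the gain. However, the covariances $K_{jl}$ are then large enough to give information about $x$.

Call a triple *wrong* if $a_ex^e<0$. The wrong triples containing $i$ have $\sum|a_e|\le\beta_i/8$, so at most $\beta_i/(8\tau\delta_i)$ of them belong to $\mathcal T_i$. Each monomial common to $\xi_j$ and $\xi_l$ contributes $\pm\tau$ to $x_jx_lK_{jl}$. The sign is positive unless one of the two triples involved is wrong. Thus

$$x_jx_lK_{jl}\ \ge\ |K_{jl}|-\tfrac14\left(\beta_j/\delta_j+\beta_l/\delta_l\right).\tag{6}$$

Let $y_i=8\,\partial_if_3(\xi)/\delta_i$ and $\bar y=\mathbb Ey$. If $\pi_C$ is the product of the signs of the three literals of $C$, then

$$\delta_i\bar y_i=\sum_{C\text{ on }\{i,j,l\}}w_C\,\pi_CK_{jl}.$$

It follows that $|\bar y_i|\le1/8$ and $\sum\delta_i\bar y_i^2\le M/8$.

An odd clause has $\pi_Cx_i=x_jx_l$. An even clause has the opposite sign, which changes its contribution to $\sum\delta_ix_i\bar y_i$ by at most $\frac34w_C$. Summing (6) therefore gives

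$$\sum_i\delta_ix_i\bar y_i\ \ge\ M-\tfrac32\sigma-\tfrac34\sigma.$$

By (5), $\bar y\cdot\nabla f_3(x)\ge M/8-\sigma$.

Let $\hat y$ be the average of $J=\Theta(k^4\epsilon^{-1}\log n)$ independent copies of $y$, with exceptional copies replaced by zero. Each copy costs $O(m)$ and has entries bounded by $k^2$. By Hoeffding's inequality, $\|\hat y-\bar y\|_\infty\le\sqrt\epsilon$ with probability at least $1-n^{-10}$.

Feige's inequality [24] states that a sum of independent nonnegative random variables, each of mean at most one, is less than its mean plus one with probability at least $1/13$. Apply it to the copies of $\frac12-y\cdot\nabla f_3(x)/k^2$, which lie in $[0,1]$. With probability at least $1/14$ we then have

$$\hat y\cdot\nabla f_3(x)\ge M/8-3\epsilon,\qquad\sum_i\delta_i\hat y_i^2\le M/4+6\epsilon,\qquad\|\hat y\|_\infty\le1.$$

Lemma 7 with $b=\hat y/(2k)$, together with (5), gives

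$$60f(z)\ \ge\ \frac{M/8-3\epsilon}{k^2}-\frac{8\epsilon}k-\frac{M/4+6\epsilon}{4k^2}\ \ge\ \frac{\Gamma}{16k^2}-13\epsilon\ \ge\ 120\epsilon.$$

We repeat this $O(\log n)$ times. □

## 5. The Approximation Algorithm

The two procedures are combined as follows.

> **Algorithm for Max3Sat**
>
> Compute $d$, and define $\epsilon$ as in Proposition 2.
> Take $O(1/\epsilon)$ inexact Frank–Wolfe steps on $F$ and round, as in Proposition 1.
> Run the three procedures of Proposition 2.
> Return the best assignment found.

**Theorem 8.** *For every Max3Sat instance with nonnegative weights summing to one, the algorithm uses $\tilde O(m\sqrt d)\le\tilde O(m^{5/4})$ operations and $\tilde O(m)$ storage. With probability at least $1-n^{-2}$, it returns an assignment of value at least*

$$\frac78Z^*+\frac1{\sqrt d\,(\log n)^{O(1)}}.$$

*For sufficiently large $n$, its expected value is also at least $\frac78Z^*$.*

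PROOF. If $\sigma\ge\epsilon$, apply Proposition 1. Otherwise apply Proposition 2 and use $Z^*\le1$. In both cases the surplus is at least $c_0\epsilon/4$. This exceeds the expected loss from failures, which is at most $n^{-2}$. □

The surplus also allows dense formulas to be sampled.

**Corollary 9.** *For nonnegative weights, an assignment of value at least $\frac78Z^*$ can be found with probability at least $1-1/n$ in time $\tilde O(m+n^{5/2})$.*

PROOF. Let $\eta=n^{-1/2}(\log n)^{-O(1)}$ be the surplus guaranteed by Theorem 8 for all $d\le n$. Sample $O(n/\eta^2)$ clauses according to their weights. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-2}$ the value of every assignment changes by at most $\eta/2$. Apply Theorem 8 to the sample. The result has true value at least $\frac78(Z^*-\eta/2)+\eta-\eta/2\ge\frac78Z^*$. □

## 6. The Linear Subproblem

It remains to prove Lemma 4. The notation in this section is local to it. We may assume that $Q\neq0$, and we scale so that $\max|Q_{ij}|=1$. Then $\omega(Q)\ge2$. Let $p$ be the least odd integer with $2^p\ge100N$, and put

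$$\zeta=\frac{1-\theta}5,\qquad\mu=\frac\zeta{128p},\qquad\gamma=\frac\mu{8p},\qquad L=5\ln N,\qquad A=Q+\frac\mu NI.$$

For a positive vector $y$, write $|y|=\sum y_i$ and $Y=\operatorname{diag}(y)$, and define

$$S(y)=Y-A,\qquad R(y)=\mu Y^{1/2}S(y)^{-1}Y^{1/2}.$$

Call $y$ *admissible* if $S(y)\succ0$ and $\operatorname{tr}R(y)^p\le1$. An admissible $y$ is dual feasible, so $|y|\ge\omega(Q)$ and $y_i\ge\mu/N$. Moreover, $S(u)\succeq\mu\operatorname{diag}(u)$ for every $u\ge y$. The vector with all entries equal to $2N$ is admissible.

### 6.1. One epoch

Fix an admissible $y$ with $|y|\le N^3$. For $B\succeq0$ and $u\ge y$, define

$$h_B(u)=B\bullet S(u)^{-1},\qquad g^B_i(u)=-\partial_ih_B(u)=\big(S(u)^{-1}BS(u)^{-1}\big)_{ii}.$$

The function $h_B$ is convex and nonincreasing, and

$$\sum_iu_ig^B_i(u)\ \le\ h_B(u)/\mu.\tag{7}$$

Let $D(u,v)=\sum_i\big(u_i\ln(u_i/v_i)-u_i+v_i\big)$. For $v\ge y$ and $\eta>0$, the *proximal point* for $B$ is the minimizer of $h_B(u)+D(u,v)/\eta$ over $u\ge v$. It is characterized by the equations in (8), which imply the inequality there:

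$$\ln(u_i/v_i)=\eta\,g_i^B(u)\ \text{ for all }i,\qquad|u|-|v|\le\eta\sum_iu_ig_i^B(u).\tag{8}$$

Now put $R=R(y)$ and $B=\mu^2|y|\,Y^{1/2}R^{p-1}Y^{1/2}$. Write $h=h_B$ and $g=g^B$, so that $h(y)=\mu|y|\operatorname{tr}R^p\le\mu|y|$. We cannot afford to form $B$, so we use samples and correct their errors with steps of decreasing length.

An *epoch* starts at $v=y$. For $j=0,\dots,\lceil3L\rceil-1$, it performs the following round.

1. Draw a matrix $G$ with $K=\Theta(L^3)$ independent columns from $N(0,B/K)$.
2. Let $\hat u$ be the proximal point for $GG^T$ from $v$, with step $\eta_j=4\mu2^{-j}$.
3. Record $V_j=S(\hat u)^{-1}G$, and replace $v$ by $\hat u$.

Let $y^+$ be the final $v$. The epoch returns $X=\sum_j\eta_jV_jV_j^T$ and $y'=(1-\gamma)y^+$.

**Lemma 10.** *With probability at least $1-N^{-11}$, the vector $y'$ is admissible and*

$$X_{ii}=\ln(y_i^+/y_i),\qquad A\bullet X\ \ge\ |y'|-|y|+(1-\zeta)\gamma|y|.\tag{9}$$

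PROOF. In each round, let $\hat h$ and $\hat g$ refer to $GG^T$. Let $u^*$ be the proximal point for $B$, with the same $v$ and $\eta=\eta_j$. It does not depend on $G$. By chi-squared tail bounds, with the stated probability every round satisfies

$$\hat h(y)\le2h(y),\qquad|\hat g_i(u^*)-g_i(u^*)|\le\delta\,g_i(u^*)\ \text{ for all }i,\tag{10}$$

where $\delta=1/(4L)$. The rest of the proof uses only (10).

*Proof of (9).* Since $\hat g_i(\hat u)=(V_jV_j^T)_{ii}$, the formula for $X_{ii}$ follows from (8). Also $S(\hat u)\bullet V_jV_j^T=\hat h(\hat u)\le2\mu|y|$, so

$$|\hat u|-|v|\ \le\ \eta_j\big(A\bullet V_jV_j^T+2\mu|y|\big).$$

Summing gives $|y^+|-|y|\le A\bullet X+16\mu^2|y|$. As $16\mu^2=\zeta\gamma$, this proves (9).

*The sampling error.* By (7) and (8), all the points $\hat u$ and $u^*$ have sum at most $2|y|$. Hence $a_i:=\ln(u_i^*/v_i)$ lies in $[0,L]$. Put $c_i=\ln(\hat u_i/u_i^*)$, which equals $\eta(\hat g_i(\hat u)-g_i(u^*))$. Convexity of $\hat h$ and (10) give

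$$\Delta:=\sum_i(\hat u_i-u_i^*)c_i\ \le\ \eta\sum_i(\hat u_i-u_i^*)\big(\hat g_i(u^*)-g_i(u^*)\big)\ \le\ \delta\sum_ia_i|\hat u_i-u_i^*|.$$

Indices with $|c_i|\ge2\delta a_i$ contribute at most $\Delta/2$ to the right side. The others have $|\hat u_i-u_i^*|\le4\delta a_iu_i^*$. Thus $\Delta\le8\delta^2\sum u_i^*a_i^2$.

We have $\Delta=D(u^*,\hat u)+D(\hat u,u^*)$ and $D(u^*,v)=\sum u_i^*(a_i-1+e^{-a_i})$. The inequality $a-1+e^{-a}\ge a^2/(2+a)$ therefore yields

$$D(u^*,\hat u)\ \le\ 8\delta^2(2+L)\,D(u^*,v)\ \le\ \tfrac12D(u^*,v).$$

The coordinatewise maximum $u$ of $u^*$ and $\hat u$ is feasible in the next round. It satisfies $h(u)\le h(u^*)$ and $D(u,\hat u)\le D(u^*,\hat u)$. Since the step is halved, the optimal value of the proximal problem for $B$ does not increase from one round to the next.

To bound its initial value, use the point $(1+\mu)y$. Let $r_i$ be the eigenvalues of $R$, and split them at $1/2$. The initial value is at most

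$$\mu|y|\left(\sum_i\frac{r_i^p}{1+r_i}+\frac18\right)\ \le\ \mu|y|\left(\frac23+N2^{-p}+\frac18\right)\ \le\ 0.802\,\mu|y|.$$

After the last round, the step is at most $4\mu e^{-2L}$, while $g_i\le e^L$ by (7). The corresponding proximal point for $B$ is then at most $(1+8\mu e^{-L})y^+$. Convexity and (7) give

$$h(y^+)\ \le\ (0.802+8e^{-L})\,\mu|y|\ \le\ 0.81\,\mu|y|.$$

*Admissibility.* Let $\tilde R=\mu Y^{1/2}S(y^+)^{-1}Y^{1/2}$, so $\tilde R\preceq R$. Jensen's inequality in an eigenbasis of $\tilde R$ gives

$$\operatorname{tr}\tilde R^p\ \le\ \operatorname{tr}(R^{p-1}\tilde R)\ =\ h(y^+)/(\mu|y|)\ \le\ 0.81.$$

So the Schatten norm $\|\tilde R\|_p$ is at most $1-1/(6p)$. Since $\operatorname{diag}(y^+)\preceq Y+S(y^+)$,

$$\|R(y^+)\|_p\ \le\ \|\tilde R\|_p+\mu N^{1/p}\ \le\ 1-\frac1{8p}.$$

Finally, $y'\le y^+$ and $S(y')\succeq(1-\gamma/\mu)S(y^+)$, where $\gamma/\mu=1/(8p)$. Therefore $\|R(y')\|_p\le1$. □

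### 6.2. Implementation

**Lemma 11.** *An epoch can be carried out in time $\tilde O(N+\operatorname{nnz}(Q))$ so that the conclusions of Lemma 10 hold with probability $1-O(N^{-11})$.*

PROOF. Write $V_{(i)}$ for row $i$ of a matrix $V$, and let $\psi(t)=(e^{\eta t}-1)/\eta-t$. By (8), $V_j$ is the minimizer of the convex function

$$\Psi(V)=S(v)\bullet VV^T-2\,G\bullet V+\sum_iv_i\,\psi(\|V_{(i)}\|^2).$$

We repeatedly minimize $\Psi$ over a uniformly random row. Each such step is a one-dimensional search.

Let $E=V_j-V$, and compare this step with adding $\mu E_{(i)}$ to row $i$. We have $S(v)_{ii}\le v_i$ and $\mu\sum_iv_i\|E_{(i)}\|^2\le S(v)\bullet EE^T$. Together with convexity of the row terms, this shows that the changes in $\Psi$ from these $N$ moves sum to at most $\mu(\Psi(V_j)-\Psi(V))$. The expected gap therefore contracts by the factor $1-\mu/N$.

Starting from $V=0$, the gap is at most $e^{-L^4}$ with probability at least $1-N^{-12}$ after $O(NL^4/\mu)$ steps. With high probability each row is visited polylogarithmically often, and the searches can be done to the required precision by bisection. The same method with $\psi=0$ solves linear systems in $S(y)$. It produces $G$ by applying $R$ to Gaussian vectors $(p-1)/2$ times.

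To account for the errors, take the computed $V$ and define $\hat u_i=v_i\exp(\eta\|V_{(i)}\|^2)$ and $G'=S(\hat u)V$. Then $\hat u$ and $V$ are exact for $G'$. All the maps involved have Lipschitz constants $e^{O(L)}$ near the exact solution, so $G'$ is within $e^{-L^3}$ of the ideal Gaussian matrix. Also $B\succeq e^{-O(L^2)}I$ and $\|S(u^*)^{\pm1}\|\le e^{O(L)}$. Hence $G'$ satisfies (10) whenever the ideal matrix satisfies it with half the tolerance. □

### 6.3. Combining the epochs

PROOF OF LEMMA 4. Let $H=\lceil L/(\zeta\gamma)\rceil$. Run $H\lceil2\log_2N+2\rceil$ epochs, starting from $y^0=(2N,\dots,2N)$. Let epoch $t$ take $y^t$ to $y^{t+1}$ and return $X^t$.

We first check the size condition needed for each epoch. By (9), the matrix $\sum_{s<t}X^s$ has diagonal entries at most $\ln|y^t|+2\gamma t$. The entries of $A$ are at most one in absolute value, so (9) also gives

$$|y^t|\ \le\ 2N^2+N^2\big(\ln|y^t|+2\gamma t\big).$$

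Since $\gamma t=O(\log^2N)$, it follows inductively that $|y^t|\le N^3$.

We always have $|y^t|\ge2$, so this sum can be halved at most $2\log_2N$ times in succession. Hence there is an index $t_0$ such that $|y^t|\ge|y^{t_0}|/2$ for $t_0\le t<t_0+H$. Let $X$ be the sum of $X^t$ over this range. Then

$$X_{ii}\ \le\ L-H\ln(1-\gamma)\ \le\ (1+2\zeta)\gamma H.$$

With sums over the same range, we have $|y^{t_0}|\le\zeta\gamma\sum_t|y^t|$. Therefore

$$A\bullet X\ \ge\ (1-\zeta)\gamma\sum_t|y^t|-|y^{t_0}|\ \ge\ (1-2\zeta)\gamma H\,\omega(Q).$$

The matrix $\bar X=X/((1+2\zeta)\gamma H)$ has diagonal entries at most one, and

$$Q\bullet\bar X\ \ge\ (1-4\zeta)\,\omega(Q)-\mu\ \ge\ \theta\,\omega(Q).$$

It is available in factored form with polylogarithmically many columns. The number of epochs is polylogarithmic, so Lemma 11 gives the running time. □

## 7. Conclusions

The optimal guarantee for Max3Sat does not require an accurate semidefinite solution. A fixed amount of indefiniteness can be tolerated, and so can a fixed relative error in every linear subproblem. For nonnegative weights, this leads to a randomized 7/8-approximation algorithm with running time $\tilde O(\min\{m\sqrt d,\ m+n^{5/2}\})$.

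The constants and logarithmic factors have not been optimized and are too large for practical use. We have also not obtained nearly linear time for every formula. The remaining factor $\sqrt d$ comes from formulas that are close to satisfiable parity systems and have very little weight on short clauses. Whether it can be removed is open.
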